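# The Effective Precision of Multipoint Quantization: Two $b$-bit Points Are Worth $2b+1$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Multipoint quantization imitates a high-precision weight vector by a linear combination of $n$ vectors of $b$-bit numbers. We ask which precision it actually delivers. For i.i.d. weights and large $b$, we prove that the optimal combination has the error of an optimally clipped uniform quantizer with $nb+\log_2G_n$ bits. The constant $G_n$ is the same for every unbounded distribution with a density and a finite $2n$-th moment. We find $G_2=2$ and $G_3=9/4$, so on Gaussian weights two $b$-bit points have asymptotically a quarter of the squared error of one $2b$-bit point. These values meet a volume bound that is unattainable for every $n\ge4$, and $G_n$ has order $\sqrt n$. Greedy selection behaves very differently. On a Gaussian source, any fixed number $n\ge2$ of greedy points is worth only $b+(1+o(1))\log_2b$ bits.

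## Introduction

Quantization lowers the cost of a neural network by storing its weights as short integers. Some channels need more bits than others, but hardware supports few integer formats. Liu et al. (2021) address this with *multipoint quantization*, which writes the weight of an important channel as $\sum_{i=1}^na_i\tilde w_i$, with real coefficients $a_i$ and $b$-bit vectors $\tilde w_i$. They choose the terms greedily and prove that the error decays exponentially in $n$, at an unspecified rate.

The method is meant to replace mixed precision, so it is natural to ask for the exchange rate: *how many bits are $n$ points of $b$ bits worth?* Treating the points as digits of one long integer gives about $nb$ bits, which is also what they cost to store.

In this paper, we show that optimal coefficients give more. The gain is exactly one bit for two points, $\log_2(9/4)$ bits for three points, and $\frac12\log_2n+O(1)$ bits in general. For $n=2,3$ it is attained by nearly *equal* coefficients, and it comes from the fact that a segment and a hexagon tile space.

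We also find the exact asymptotic error of greedy selection on a Gaussian source. All points after the first add only about $\log_2b$ bits in total. Both results are high-resolution limits, and we make no experimental claim about a particular bit width.

## Related Works

Sums of binary tensors were used by Guo et al. (2017), and Liu et al. (2021) extended them to arbitrary bit widths. Recent work compares such sums with uniform grids. Chen et al. (2026) show that bit planes with free coefficients beat a fixed grid on an open set of weights. Luo et al. (2026) compare residual and direct quantization in an outlier model, and Grella (2026) compares free and tied scales for two ternary planes experimentally. To our knowledge, the asymptotic gain has not been determined for any $n\ge2$. The case $n=1$ is classical (Hui and Neuhoff 2001), and its balance of rounding against clipping underlies the method of Banner et al. (2019).

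Our proofs borrow from the geometry of numbers. Haynes and Marklof (2020) describe the gaps between values of a linear form by a function on the space of lattices, and we use their encoding. The polytopes $W_\alpha$ below are of the kind that Schinzel (2002) used for the optimal constant in Siegel's lemma, a packing problem. Aliev (2008) bounded that constant with Busemann's theorem, which we also apply. Our problem concerns mean squared distance, with a clipping range that is optimized together with the lattice.

## Method

We first define the error, then give an example with two points, and finally define $G_n$.

### Preliminaries: Multipoint Quantization

For real $q\ge2$, let $Q_q=\mathbb Z\cap[-q/2,q/2]$. Up to scale, the symmetric $b$-bit quantization set is $Q_q$ with $q=2^b-1$. Coefficients $a\in\mathbb R^n$ generate the codebook $\mathcal C(a)=\{\langle a,k\rangle:k\in Q_q^n\}$.

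Let the entries of $w\in\mathbb R^d$ be independent copies of a random variable $X$. We write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for averages over these entries. We also allow $d=\infty$, meaning that $\hat{\mathbb E}=\mathbb E$. The optimal error is
$$E_n(q)=\inf_{a}\hat{\mathbb E}\,\mathrm{dist}(X,\mathcal C(a))^2 .$$
For finite $d$, this is the minimum of $\frac1d\|w-\sum_ia_i\tilde w_i\|^2$ over $a$ and $\tilde w_i\in Q_q^d$, the joint problem of Liu et al. In particular, $E_1(N)$ is the error of the best uniform quantizer with about $N$ levels. Define
$$\hat\Omega(T)=\hat{\mathbb E}(|X|-T)_+^2,\qquad \Psi(N)=\min_{T\ge0}\Big\{\frac{T^2}{3N^2}+\hat\Omega(T)\Big\}.$$
We drop the hat when $d=\infty$.

### An Example with Two Points

Let $q$ be odd and take $a=(c,q)$, where $c<q$ is coprime to $q$ and close to it. Solving $ck_1\equiv x\pmod q$ shows that $\mathcal C(a)$ contains every integer $x$ with $|x|\le q/2$. Its largest element is about $q^2$. A uniform grid with the same step and $q^2$ levels reaches only $q^2/2$. The two-point codebook pays for its doubled range by thinning out toward the ends, where there are few weights.

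### The Gain Constant

Put $r=n-1$. For $\alpha\in[0,1]^r$, define
$$\ell(\alpha)=1+\sum_i\alpha_i,\qquad W_\alpha=\{u\in[-\tfrac12,\tfrac12]^r:|\langle\alpha,u\rangle|\le\tfrac12\}.$$
All lattices below lie in $\mathbb R^n=\mathbb R^r\times\mathbb R$ and have covolume one. For a lattice $\Lambda$ and a symmetric convex body $W\subset\mathbb R^r$, let
$$\rho(y;W,\Lambda)=\inf\{s\ge0:y\in\Lambda+W\times[-s,s]\},\qquad J(W,\Lambda)=12\int_{\mathbb R^n/\Lambda}\rho^2\,dy .$$

**Definition 1.** The *gain* of $n$ points is
$$G_n=\sup_{\alpha,\Lambda}\frac{\ell(\alpha)}{\sqrt{J(W_\alpha,\Lambda)}}.$$

The choice $\alpha=0$, $\Lambda=\mathbb Z^n$ shows that $G_n\ge1$. For $n=1$ it is the only choice, so $G_1=1$.

## Theoretical Analysis

The symbol $\sim$ means that the ratio tends to one, in probability when $d$ is finite.

**Theorem 1 (Effective Precision).** *Fix $n$. Suppose that $X$ is unbounded, has a density, and satisfies $\mathbb EX^{2n}<\infty$. Let $q\to\infty$, with $d/\ln q\to\infty$ or $d=\infty$. Then*
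$$E_n(q)\sim\Psi(G_nq^n)\sim E_1(G_nq^n).$$
*If $X$ is standard Gaussian, then*
$$E_n(q)\sim\frac{\min(2\ln d,\ 4n\ln q)}{3\,G_n^2\,q^{2n}}.$$

The proof is in Appendix A. Thus $n$ points are worth $nb+\log_2G_n$ bits, and the dimension only needs to be large compared with $b$.

To evaluate the gain, let $\sigma_n=\frac2\pi\int_0^\infty(\sin t/t)^n\,dt$. This is the density at zero of a sum of $n$ independent uniform variables on $[-\frac12,\frac12]$. It is classical that $n\sigma_n\sim\sqrt{6n/\pi}$ (see Aliev 2008).

**Theorem 2 (Value of the Gain).** *We have $G_n\le n\sigma_n$, with equality if and only if $n\le3$. In particular, $G_2=2$ and $G_3=9/4$. For all large $n$, $G_n\ge0.8\sqrt n$.*

The proof is in Appendix B. On Gaussian weights, two and three points therefore have asymptotically $1/4$ and $16/81$ of the error of the best uniform grid with the same storage. For large $n$, the gain in bits lies between $\frac12\log_2n-0.33$ and $\frac12\log_2n+0.47$.

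We next consider greedy selection with exact search for each coefficient. Set $R_0=X$. At step $j$, choose any $a_j>0$ that minimizes $H_j(a)=\mathbb E\,\mathrm{dist}(R_{j-1},aQ_q)^2$. Let $R_j$ be $R_{j-1}$ minus the nearest point of $a_jQ_q$.

**Theorem 3 (Greedy Selection).** *Let $X$ be standard Gaussian, let $d=\infty$, and fix $n\ge2$. As $q\to\infty$ through odd integers,*
$$\mathbb ER_n^2\sim\frac{(\ln^{(n)}q)^2}{12\,q^2\ln q}\sim E_1\Big(\frac{4q\ln q}{\ln^{(n)}q}\Big),$$
*where $\ln^{(n)}$ is the $n$-fold iterated logarithm.*

The proof is in Appendix C. The first point clips the tails, and later points must keep a wide range to repair them. This does not contradict the exponential decay of Liu et al., which holds for fixed $d$ and $b$ as $n$ grows.

Finally, the moment exponent in Theorem 1 cannot be lowered for two points.

**Proposition 4 (Heavy Tails).** *Let $d=\infty$. Suppose that $X$ has a density and $\mathbb P(|X|>t)\sim ct^{-\nu}$, with $c>0$ and $2<\nu<4$. Along odd $q$, we have $E_2(q)\le(1+o(1))\Psi(3q^2)$, and hence $\limsup E_2(q)/\Psi(2q^2)<1$.*

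The proof is in Appendix D.

## Conclusions

At high resolution, multipoint quantization is strictly more accurate than the wide uniform format it replaces, by a margin set by a problem on lattices. Greedy selection does not realize this margin on a Gaussian source. The exact values of $G_n$ for $n\ge4$, and a sharp analysis of greedy selection for finite $d$, remain open.

## A. Proof of Theorem 1

### Lattices

Define $J_K$ like $J$, with $\min(\rho,K)$ in place of $\rho$. Let $\mu(s)$ be the measure of the image of $W\times[-s,s]$ in $\mathbb R^n/\Lambda$. Then
$$J_K(W,\Lambda)=24\int_0^Ks\,(1-\mu(s))\,ds.\tag{1}$$
If $\Lambda=g\mathbb Z^n$, then $\mu(s)$ is the measure of $g^{-1}(W\times[-s,s])$ modulo $\mathbb Z^n$. Changing this set changes $\mu(s)$ by at most the volume of the symmetric difference. Hence $J_K$ is continuous in $(W,\Lambda)$ for finite $K$. Put
$$I_K=\inf_{\alpha,\Lambda}\ J_K\big((1+\tfrac1K)W_\alpha,\Lambda\big)/\ell(\alpha)^2 .$$

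**Lemma 1.** *The supremum defining $G_n$ is attained and finite, and $I_K\uparrow G_n^{-2}$ as $K\to\infty$.*

*Proof.* Clearly $I_K$ is nondecreasing and $I_K\le G_n^{-2}\le1$. Choose $(\alpha_K,\Lambda_K)$ within $1/K$ of the infimum. The corresponding $J_K$ is at most $2n^2$.

For $K\ge n$, Markov's inequality shows that $Z=[-1,1]^r\times[-n,n]$ covers more than half of $\mathbb R^n/\Lambda_K$. So $Z$ meets $y-Z$ in this torus for every $y$, which gives $\Lambda_K+2Z=\mathbb R^n$. The last successive minimum of $\Lambda_K$ is therefore bounded. By Minkowski's second theorem, the first is bounded away from zero. By Mahler's criterion, a subsequence of $(\alpha_K,\Lambda_K)$ converges to some $(\alpha,\Lambda)$.

Continuity gives $J_{K_0}(W_\alpha,\Lambda)/\ell(\alpha)^2\le\lim I_K$ for each $K_0$. Let $K_0\to\infty$, and note that $J>0$. ∎

We will use the following consequence of the compactness of a closed fundamental parallelepiped.

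(∗) If $O\subset\mathbb R^r$ is open and $\Lambda+O\times\mathbb R=\mathbb R^n$, then there is $K$ such that $\Lambda'+O\times(-K,K)=\mathbb R^n$ for all $\Lambda'$ near $\Lambda$.

Call $\Lambda=g\mathbb Z^n$ *generic* if $\Lambda+\mathbb Re_n$ is dense in $\mathbb R^n$. By Kronecker's theorem this holds when $g^{-1}e_n$ has rationally independent coordinates. So generic lattices are dense.

**Lemma 2.** *For every $\varepsilon>0$ there are $\alpha$ and a generic $\Lambda$ with $J(W_\alpha,\Lambda)\le(1+\varepsilon)\ell(\alpha)^2G_n^{-2}$.*

*Proof.* Let $(\alpha,\Lambda_0)$ be optimal, and put $W=W_\alpha$. Since $J(W,\Lambda_0)<\infty$, the set $\Lambda_0+W\times\mathbb R$ is dense. Thus (∗) applies to the interior of $(1+\eta)W$ for any $\eta>0$.

Near $\Lambda_0$, the function $J((1+\eta)W,\cdot)$ therefore equals some $J_K$ and is continuous. Choose a generic $\Lambda'$ with $J((1+\eta)W,\Lambda')\le J(W,\Lambda_0)+\eta$. Let $\Lambda$ be its image under $(u,s)\mapsto(u/(1+\eta),(1+\eta)^rs)$. Then $\Lambda$ is generic, and $J(W,\Lambda)=(1+\eta)^{2r}J((1+\eta)W,\Lambda')$. Take $\eta$ small. ∎

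### Removing the randomness

The following three limits hold in probability.

- **(P1)** $\sup_{a,t}\big|(\hat{\mathbb P}-\mathbb P)(\mathrm{dist}(X,\mathcal C(a))\le t)\big|\to0$.
- **(P2)** $\hat{\mathbb P}(|X|>M)\to\mathbb P(|X|>M)$ for every integer $M$.
- **(P3)** $q^{2r}\Psi(q^n)\to0$.

For (P1), the trace of the event on $d$ given points is determined by the signs of at most $2d(q+1)^n$ affine functions of $(a,t)\in\mathbb R^{n+1}$. So there are $(dq)^{O(1)}$ traces. The Vapnik–Chervonenkis inequality bounds the probability of a deviation $\varepsilon$ by $(dq)^{O(1)}e^{-d\varepsilon^2/32}\to0$.

(P2) is the law of large numbers. For (P3), take $T=\varepsilon q$ in the definition of $\Psi$. The mean of $q^{2r}\hat\Omega(\varepsilon q)$ is at most $\varepsilon^{-2r}\mathbb E[X^{2n};|X|>\varepsilon q]\to0$.

By the subsequence criterion for convergence in probability, we may assume that these limits hold almost surely and argue deterministically. By (P2), $T\to\infty$ implies $\hat{\mathbb P}(|X|>T)\to0$. Since $X$ is unbounded, (P2) also shows that $\hat\Omega(T)\to0$ implies $T\to\infty$.

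### The codebook near the origin

After sign changes and a permutation, any nonzero $a$ has the form $A(\alpha,1)$, with $A>0$ and $\alpha\in[0,1]^r$. Put
$$T=\frac{qA\,\ell(\alpha)}2,\qquad\delta=\frac A{q^{r}}=\frac{2T}{\ell(\alpha)q^n},$$
$$\Lambda_{q,\alpha}=\big\{\big(k/q,\ q^r(\langle\alpha,k\rangle+k_n)\big):k\in\mathbb Z^r,\ k_n\in\mathbb Z\big\}.$$
Then $\mathcal C(a)\subset[-T,T]$, and
$$\mathcal C(a)=\big\{\delta s:(u,s)\in\Lambda_{q,\alpha},\ \|u\|_\infty\le\tfrac12,\ |s/q^n-\langle\alpha,u\rangle|\le\tfrac12\big\}.\tag{2}$$

**Lemma 3.** *Let $a$ depend on $q$, with $A\to0$ and $T\to\infty$. Fix $K$ and $\varepsilon\in(0,1)$, and let $f(x)=\min(\mathrm{dist}(x,\mathcal C(a))/\delta,K)^2$. Then*
$$J_K((1+\varepsilon)W_\alpha,\Lambda_{q,\alpha})-o(1)\le12\,\hat{\mathbb E}f\le J_K((1-\varepsilon)W_\alpha,\Lambda_{q,\alpha})+o(1).$$

*Proof.* By (P1), we may replace $\hat{\mathbb E}$ with $\mathbb E$. Write $\rho_t=\rho(\,\cdot\,;(1+t)W_\alpha,\Lambda_{q,\alpha})$ and
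$$f_\pm(x)=\min\big(\rho_{\pm\varepsilon/2}(0,x/\delta),K\big)^2.$$
Fix $M$. If $|x|\le M$ and $|s-x/\delta|\le K$, then $|s|/q^n\le nM/(2T)+K/q^n\le\varepsilon/4$ for large $q$. By (2), $f_+\le f\le f_-$ on $[-M,M]$. As $M$ is arbitrary, $\mathbb Ef_+-o(1)\le\mathbb Ef\le\mathbb Ef_-+o(1)$.

The functions $f_\pm$ have period $A$, because $(0,q^r)\in\Lambda_{q,\alpha}$. Let $p$ be the density of $X$. Then $\mathbb Ef_\pm$ differs from the mean of $f_\pm$ over a period by at most $K^2\sup_{|h|\le A}\|p(\cdot+h)-p\|_1$, which tends to zero.

The box $[-\frac1{2q},\frac1{2q})^r\times[0,q^r)$ is a fundamental domain of $\Lambda_{q,\alpha}$. Since $W_\alpha\supset[-\frac1{2n},\frac1{2n}]^r$, its base lies in $\frac\varepsilon2W_\alpha$ for large $q$. For $(u,s)$ in the box, this gives $\rho_\varepsilon(u,s)\le\rho_{\varepsilon/2}(0,s)$ and $\rho_{-\varepsilon/2}(0,s)\le\rho_{-\varepsilon}(u,s)$. Truncate at $K$, square, and integrate over the box. ∎

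### Upper bound

Let $N=G_nq^n$, and let $T_*$ attain $\Psi(N)$. By (P3), $T_*=o(q)$ and $\hat\Omega(T_*)\to0$, so $T_*\to\infty$. Fix $\varepsilon\in(0,1)$, and take $(\alpha,\Lambda)$ from Lemma 2.

We use the equidistribution of expanding horospheres (Kleinbock and Margulis 1996, Section 2.2). It states that if $\alpha'$ is uniform on a fixed open box in $\mathbb R^r$, then $\Lambda_{q,\alpha'}$ converges in law, as $q\to\infty$, to the Haar probability measure on lattices. That measure has full support. Hence there are $\alpha_q\in[0,1]^r$ with $\alpha_q\to\alpha$ and $\Lambda_{q,\alpha_q}\to\Lambda$. (For $n=1$ this is trivial.) Choose $a=A(\alpha_q,1)$ with $T=T_*/(1-\varepsilon)$. Then $A\to0$.

Since $\Lambda$ is generic, (∗) applies to $O=(-\eta,\eta)^r$ with $\eta=\varepsilon/(2n)$, and it gives a constant $K$. Let $|x|\le T_*$ and $h=x/(2T)$. For large $q$ there is $(u,s)\in\Lambda_{q,\alpha_q}$ with $\|u-h\mathbf 1\|_\infty<\eta$ and $|s-x/\delta|<K$. We have $|h|\le(1-\varepsilon)/2$, so $\|u\|_\infty\le\frac12$. Also $x/(\delta q^n)-\langle\alpha_q,h\mathbf 1\rangle=h$, so
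$$|s/q^n-\langle\alpha_q,u\rangle|\le|h|+r\eta+K/q^n\le\tfrac12.$$
By (2), every point of $[-T_*,T_*]$ is within $K\delta$ of $\mathcal C(a)$. Therefore
$$E_n(q)\le\delta^2\,\hat{\mathbb E}f+(1+\varepsilon)\hat\Omega(T_*)+(1+\varepsilon^{-1})K^2\delta^2\,\hat{\mathbb P}(|X|>T_*).$$
The last term is $o(\delta^2)$. Lemma 3, with its parameter tending to zero, and the continuity of $J_K$ give $\limsup12\,\hat{\mathbb E}f\le J(W_\alpha,\Lambda)$. Since $\delta^2/12=T^2/(3\ell(\alpha_q)^2q^{2n})$, we obtain
$$\limsup E_n(q)/\Psi(N)\le(1+\varepsilon)(1-\varepsilon)^{-2}.$$
Now let $\varepsilon\to0$.

### Lower bound

Choose $a$ with error at most $E_n(q)+\Psi(N)/q$. By the upper bound and (P3), this error is $o(q^{-2r})$. It is at least $\hat\Omega(T)$, so $T\to\infty$.

We claim that $A\to0$. By Markov's inequality and (P1), there is $t=o(q^{-r})$ with $\mathbb P(\mathrm{dist}(X,\mathcal C(a))\le t)\to1$. The codebook lies in at most $(q+1)^r$ cosets of $A\mathbb Z$. If $A$ stayed away from zero along a subsequence, the $t$-neighborhood of the codebook would meet each bounded interval in measure $O(tq^r)\to0$. This is impossible, since $X$ has a density.

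Apply Lemma 3 with $K>1$ and $\varepsilon=1/K$. The error of $a$ is at least
$$\delta^2\big(\hat{\mathbb E}f-K^2\hat{\mathbb P}(|X|>T)\big)+\hat\Omega(T)\ge(I_K-o(1))\frac{T^2}{3q^{2n}}+\hat\Omega(T).$$
Since $G_n^2I_K\le1$, this is at least $(G_n^2I_K-o(1))\Psi(N)$. Letting $K\to\infty$ and using Lemma 1 proves $E_n(q)\sim\Psi(N)$. The case $n=1$ gives $E_1(N)\sim\Psi(N)$.

### Gaussian weights

Put $L=\min(2\ln d,4\ln N)$. First take $T^2=(1+\varepsilon)L$. If $L=2\ln d$, a union bound shows that $\hat\Omega(T)=0$ with probability tending to one. Otherwise the mean of $\hat\Omega(T)$ is at most $N^{-2}$. In both cases $\hat\Omega(T)=o(L/N^2)$ in probability.

If $T^2\le(1-\varepsilon)L$, then $\hat\Omega(T)\ge\hat{\mathbb P}(|X|>\sqrt{(1-\varepsilon)L}+1)$. For large $L$, the right side has mean at least $e^{\varepsilon L/4}\max(d^{-1},N^{-2})$. By Chebyshev's inequality, it exceeds $L/N^2$ with probability tending to one. Hence $\Psi(N)\sim L/(3N^2)$. ∎

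## B. Proof of Theorem 2

The case $n=1$ is immediate, so let $n\ge2$.

### The volume bound

Put $s_0=1/(2|W|)$, where $|W|$ is the volume of $W$. Since $\mu(s)\le\min(1,s/s_0)$, equation (1) gives
$$J(W,\Lambda)\ge4s_0^2=|W|^{-2}.\tag{3}$$
Equality holds exactly when $\mu(s_0)=1$, that is, when the prism $W\times[-s_0,s_0]$ tiles $\mathbb R^n$ by $\Lambda$.

Let $U_1,\dots,U_n$ be independent and uniform on $[-\frac12,\frac12]$. The density of $\sum a_iU_i$ at zero is
$$\phi(a)=\mathrm{vol}_{n-1}\big([-\tfrac12,\tfrac12]^n\cap a^\perp\big)/\|a\|_2,$$
and $|W_\alpha|=\phi(\alpha,1)$. Busemann (1949) proved that $a\mapsto\|a\|_2/\mathrm{vol}_{n-1}(B\cap a^\perp)$ is a norm for every symmetric convex body $B$. So $1/\phi$ is a norm that is invariant under permutations. On the simplex $\{a\ge0:\sum a_i=n\}$, it is therefore minimized at $\mathbf 1$. By homogeneity,
$$\ell(\alpha)|W_\alpha|\le n\phi(\mathbf 1)=n\sigma_n.\tag{4}$$
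Together with (3), this gives $G_n\le n\sigma_n$.

### Equality

For $n=2$, $W_{\mathbf 1}$ is a unit segment. For $n=3$, it is a centrally symmetric hexagon of area $3/4$. Both tile by lattice translations, and so do their prisms. Hence $G_2=2$ and $G_3=9/4$.

Let $n\ge4$. We first show that equality in (4) forces $\alpha=\mathbf 1$. The maximizers of $\phi$ on the simplex form a convex set that is invariant under permutations. If this set contains a point other than $\mathbf 1$, it contains a relative neighborhood of $\mathbf 1$. It then contains $a_t=(1+t,1-t,1,\dots,1)$ for some $t\in(0,1)$.

The density of $(1+t)U_1+(1-t)U_2$ is
$$v_t(x)=\min\Big\{\frac1{1+t},\frac{(1-|x|)_+}{1-t^2}\Big\}.$$
With $x_0=t/(1+t)$, the difference $v_0-v_t$ is positive for $|x|<x_0$ and negative for $x_0<|x|<1$. The density $g$ of $U_3+\dots+U_n$ is even and strictly decreasing on $[0,1]$. Thus
$$\phi(\mathbf 1)-\phi(a_t)=\int(v_0-v_t)\,(g-g(x_0))\,dx>0,$$
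a contradiction.

Now suppose that $G_n=n\sigma_n$. The supremum is attained by Lemma 1, so a prism over $W_{\mathbf 1}$ tiles by a lattice. Minkowski (1897) proved that every facet of a convex polytope with this property is centrally symmetric. So the facet $\{u\in[-\frac12,\frac12]^r:\sum u_i=\frac12\}$ of $W_{\mathbf 1}$ has a center. By permutation symmetry, the center is $\mathbf 1/(2r)$. But for $r\ge3$, the coordinate $u_1$ ranges over all of $[-\frac12,\frac12]$ on this facet, so the center must have first coordinate zero. Hence $G_n<n\sigma_n$.

### A construction for large $n$

Put $\tau=\sqrt{r/12}$ and $\alpha=\mathbf 1/(3\tau)$, so that $\ell(\alpha)^2\sim4n/3$. Take
$$\Lambda=(\mathbb Z^r\times\{0\})+\mathbb Z(v,1),\qquad v_i=\frac ir+\frac1{r^2}.$$
Let $(u,t)$ be uniform on the fundamental domain $[-\frac12,\frac12)^n$. Write $\psi(x)$ for the representative of $x$ modulo one in $[-\frac12,\frac12)$, and set $F_j=\sum_i\psi(u_i-jv_i)$. Almost surely,
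$$\rho(u,t)=\min\{|t-j|:j\in\mathbb Z,\ |F_j|\le\tfrac32\tau\}.$$

**Step 1: Limiting distribution.** Each $F_j$ has mean zero and variance $\tau^2$. The Fourier series of $\psi$ gives
$$\mathrm{Cov}(F_j,F_{j+D})=\sum_{h\ne0}\frac1{4\pi^2h^2}\sum_{i=1}^r\cos(2\pi hDv_i).$$
The inner sum vanishes unless $r$ divides $hD$. For $D\neq0$, the covariance is therefore at most $\tau^2(D/r)^2$ in absolute value. By the Lindeberg central limit theorem, any fixed finite set of the $F_j/\tau$ converges to independent standard Gaussians.

So $\rho$ converges in law to $\mathrm{dist}(t,\mathcal B)$. Here $\mathcal B$ contains each integer independently with probability $\theta=\mathbb P(|\mathcal N(0,1)|\le\frac32)=0.8663\ldots$. A gap of length $\Gamma$ contributes $\Gamma^3/12$ to the integral of the squared distance, and the gaps are geometric. Hence
$$12\,\mathbb E\,\mathrm{dist}(t,\mathcal B)^2=\frac{\mathbb E\Gamma^3}{\mathbb E\Gamma}=1+\frac{6(1-\theta)}{\theta^2}<2.07.$$

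**Step 2: Tail bound.** Let $Z$ be the Euclidean norm of a sum of independent centered vectors, each of norm at most $B$. Let $V$ be the largest eigenvalue of the covariance of the sum. Klein and Rio (2005, Theorem 1.1) prove that
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2V+4B\,\mathbb EZ+3Bx}\Big).$$
Apply this to $(F_1,\dots,F_S)$ with $S\le\tau$. Here $B=\sqrt S/2$ and $\mathbb EZ\le\tau\sqrt S$, and Step 1 gives $V\le\tau^2(1+S^3/r^2)\le2\tau^2$. If $\rho>S+1$, then $Z>\frac32\tau\sqrt S$. Taking $x=\tau\sqrt S/2$ yields $\mathbb P(\rho>S+1)\le e^{-S/27}$.

**Step 3: Worst case.** The sequence $F_{rk}=\sum_i\psi(u_i-k/r)$ has period $r$ in $k$, and it decreases by at most one at each step. Its mean over a period lies in $[-\frac12,\frac12]$, because $|\sum_{k=0}^{r-1}\psi(x-k/r)|\le\frac12$ for every $x$. So it takes a value in $[-1,1]$, and $\rho\le r^2$ for large $r$.

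Steps 2 and 3 make $\rho^2$ uniformly integrable as $n\to\infty$. By Step 1, $J(W_\alpha,\Lambda)<2.07$ for large $n$. Hence $G_n^2\ge\ell(\alpha)^2/2.07\ge0.64\,n$ for large $n$. ∎

## C. Proof of Theorem 3

Write $q=2m+1$, and let $y\bmod a$ take values in $[-a/2,a/2)$. We use three facts about a variable $Y$ whose density has total variation $V$.

1. $|\mathbb E\,\mathrm{dist}(Y,a\mathbb Z)^2-a^2/12|\le a^3V$. This follows by integration by parts.
2. The density of $Y\bmod a$ is at most $1/a+V$ and has total variation at most $2/a+3V$. Indeed, the periodized density has mean $1/a$ and variation at most $V$ over a period, and restricting it adds two jumps.
3. For any event $\mathcal E$ of probability at least $3/4$, we have $\mathbb E[\mathrm{dist}(Y,a\mathbb Z)^2;\mathcal E]\ge c\min(a,1/V)^2$, with an absolute constant $c>0$. This follows from the density bound in fact 2.

Set $S_0=0$ and $Y_0=X$, and define
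$$\lambda=ma_1,\qquad S_j=m(a_1+\dots+a_j),\qquad Y_j=Y_{j-1}\bmod a_j,$$
$$t_j=\lambda ma_j,\qquad\omega_j=4\lambda^2m^2\,\Omega(S_j),\qquad h_j(t)=4\lambda^2m^2H_j\Big(\frac t{\lambda m}\Big).$$
Thus $t_j$ minimizes $h_j$. We prove the following by induction on $j$.

- **(a)** $t_1\sim4\ln q$, and $t_j\sim\ln t_{j-1}$ for $j\ge2$.
- **(b)** $\omega_j\asymp t_j$ and $h_j(t_j)\sim t_j^2/3$.
- **(c)** Almost surely, $R_j=Y_j$ if $|X|\le\lambda$, $|R_j|\le a_j/2$ if $|X|\le S_j$, and $|R_j|=|X|-S_j$ if $|X|>S_j$.

For the Gaussian density $\varphi$, we have $\Omega(T)\sim4\varphi(T)/T^3$. As $\lambda\to\infty$, this gives
$$\Omega(\lambda+t/\lambda)\sim e^{-t}\,\Omega(\lambda)\quad\text{uniformly for }|t|=O(\ln\lambda).\tag{5}$$

**The first point.** Theorem 1 gives $H_1(a_1)\sim4\ln q/(3q^2)$. Since $\Omega(\lambda)\le H_1(a_1)$, we get $\lambda^2\ge(4-o(1))\ln q$. Fact 3 gives $a_1\to0$, and then fact 1 gives $H_1(a_1)\ge(1-o(1))\lambda^2/(3q^2)$. Hence $t_1=\lambda^2\sim4\ln q$. Property (c) is immediate.

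Splitting at $|X|=t/\lambda$ and using fact 1, we obtain
$$h_j(t)=t^2/3+4\lambda^2m^2\,\Omega(S_{j-1}+t/\lambda)+o(1)\tag{6}$$
for $j=1$ and $|t-t_1|\le1$. The error here is $O(t^3/(\lambda m))+O(t^2\,\mathbb P(|X|>t/\lambda))$.

By (5) and (6), the two inequalities $h_j(t_j)\le h_j(t_j\pm1)$ read
$$(1-e^{-1}+o(1))\,\omega_j\le\frac{2t_j+1}3+o(1),\qquad(e-1+o(1))\,\omega_j\ge\frac{2t_j-1}3-o(1).\tag{7}$$
This proves (b) for $j=1$.

**Later points.** Let $j\ge2$. By (a), $a_1\ge\dots\ge a_{j-1}$ for large $q$. By fact 2, the density of $Y_{j-1}$ then has total variation $O(1/a_{j-1})$. Also $S_{j-1}=\lambda+O(\ln\lambda)/\lambda$, so (5) applies near $S_{j-1}$.

Suppose that $1\le t=O(\ln t_{j-1})$, and put $a=t/(\lambda m)$. Then $ma\ge a_{j-1}/2$. By (c), clipping occurs exactly when $|X|>S_{j-1}+ma$, and so
$$H_j(a)=\mathbb E\,\mathrm{dist}(Y_{j-1},a\mathbb Z)^2+O\big(a^2\,\mathbb P(|X|>\lambda)\big)+\Omega(S_{j-1}+ma).$$
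Fact 1 now gives (6) in this range of $t$, with error $O(t^3/t_{j-1})+O(t^2\,\mathbb P(|X|>\lambda))=o(1)$.

We next show that the minimizer lies in this range. Trying $t=\ln t_{j-1}$ gives $h_j(t_j)=O(\ln^2t_{j-1})$. Fact 3 with $\mathcal E=\{|X|\le\lambda\}$ gives $h_j(t)\ge c'\min(t,t_{j-1})^2$ for all $t>0$. Hence $t_j=O(\ln t_{j-1})$. By (c) and (5),
$$h_j(t_j)\ge\omega_j\sim\omega_{j-1}e^{-t_j}\asymp t_{j-1}e^{-t_j},$$
which forces $t_j\to\infty$.

So (6) holds at $t_j$ and $t_j\pm1$. It gives (7), and hence (b). Then $t_je^{t_j}\asymp t_{j-1}$, which gives (a). Property (c) follows from $ma_j\ge a_{j-1}/2$. This completes the induction.

For $n\ge2$ we have $t_n\sim\ln^{(n)}q$, and therefore
$$\mathbb ER_n^2\sim\frac{t_n^2}{12\lambda^2m^2}\sim\frac{(\ln^{(n)}q)^2}{12q^2\ln q}.$$
The second equivalence in the theorem follows from $E_1(N)\sim4\ln N/(3N^2)$. ∎

## D. Proof of Proposition 4

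Here $\Omega(T)\sim c_1T^{2-\nu}$ and $\Psi(N)\sim c_2N^{4/\nu-2}$, with positive constants $c_1,c_2$. So $\Psi(3q^2)/\Psi(2q^2)\to(2/3)^{2-4/\nu}<1$, and it suffices to prove the first claim.

Let $T_*\asymp q^{4/\nu}$ attain $\Psi(3q^2)$. Write $q=2m+1$, fix $\varepsilon\in(0,\frac12)$, and set
$$m'=\lfloor(1-\varepsilon)m\rfloor,\qquad A=\frac{T_*}{2m},\qquad\delta=\frac A{3m'+1}.$$
Since $2<\nu<4$, we have $A\to\infty$ and $\delta\to0$. The codebook of $a=(A,A+3\delta)$ is symmetric. It consists of the points $jA+3\delta k$ with $|k|\le m$ and $|j-k|\le m$. For large $q$, it has the following properties.

- The points with $j\in\{-1,0,1\}$ include every multiple of $\delta$ in $[-\varepsilon A/2,\varepsilon A/2]$.
- The points with $0\le j,k\le m$ come within $3\delta$ of every point of $[0,T_*/2]$.
- The points with $k=m$ and $0\le j\le2m$ come within $2A$ of every point of $[0,T_*]$.

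By the periodic averaging used in Lemma 3, the region $|X|\le T_*/2$ contributes at most $(1+o(1))\delta^2/12$ to the error. The rest contributes at most $(1+\varepsilon)\Omega(T_*)+O_\varepsilon(A^2T_*^{-\nu})$, and the last term is $o(\Omega(T_*))$. Finally,
$$\frac{\delta^2}{12}\sim\frac1{(1-\varepsilon)^2}\cdot\frac{T_*^2}{3(3q^2)^2}.$$
Letting $\varepsilon\to0$ gives $E_2(q)\le(1+o(1))\Psi(3q^2)$. ∎
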